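# Falsification of Unconfoundedness without Independence of Causal Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data from multiple environments can falsify the assumption of no unmeasured confounding. Existing tests require the outcome mechanism to be invariant, or to change independently of the treatment mechanism, so one environment-level common cause can produce a false alarm. In this work, we show that falsification survives strong violations of independence. We allow the outcome mechanism to depend on the treatment mechanism arbitrarily in $r$ unknown directions, and boundedly in all remaining ones. We give a test that is valid under every such dependence, needs no feature representation, and detects confounding when the treatment mechanism changes in many directions. We also determine the price of this robustness. At level $\alpha$, the necessary and sufficient number of environments is $(1+o(1))\sqrt{2r\log(1/\alpha)}$. Confounding can therefore be distinguished from $r$-dimensional dependence with far fewer than $r$ environments.

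## 1. Introduction

Treatment effects estimated from observational data are only as credible as the assumption of *no unmeasured confounding*. A single study cannot test this assumption, but data from several heterogeneous sources, called *environments*, sometimes can. Karlsson & Krijthe (2025) showed that a hidden confounder can make the observed treatment and outcome mechanisms covary across environments. If the true mechanisms change independently, such covariation falsifies unconfoundedness. Their algorithm, MINT, tests for it.

As those authors point out, a rejection is informative only if the mechanisms really are independent. This is a demanding condition. A well-funded hospital may both treat more patients and have better outcomes, and a hospital may adapt its policy to its own results. Neither needs to bias an analysis carried out within hospitals, yet both make the mechanisms dependent.

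Suppose instead that the mechanisms may be dependent in up to $r$ unknown directions. The natural response is to test whether their cross-covariance has rank above $r$. That calls for more than $r$ environments, since any $r$ observed mechanisms lie in some $r$-dimensional subspace. Environments are usually the scarcest resource, which leads to our research question: *Can unconfoundedness be falsified when the causal mechanisms are dependent, and how many environments does this take?*

**Contributions.** We replace independence by a model with two sensitivity parameters: a number $r$ of unrestricted directions, and a bound $\Lambda$ on the remaining dependence.

- We derive a testable implication that holds without distributional or functional assumptions (Theorem 4.2).
- We show that confounding violates it when treatment changes are diffuse, both in the linear model of Karlsson & Krijthe (2025) and in nonparametric selection models (Theorem 4.5).
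- Our main result is that the necessary and sufficient number of environments has order $q+\sqrt{r+\Lambda}$, where $q$ counts the dominant factors of the treatment mechanism. When $r$ dominates, this number is $(1+o(1))\sqrt{2r\log(1/\alpha)}$ (Theorem 4.8).
- We give a two-stage algorithm with a finite-sample Type I error guarantee (Section 5).

**Example 1.** In a hospital registry, funding, staffing and referral patterns influence both treatment policy and outcomes. An analyst wants a rejection at the 5% level that no 100 such influences could explain. For $q=1$, our results show that 32 hospitals suffice and that 24 do not.

**Example 2.** A meta-analysis has individual data from only five studies. If the mechanisms are independent and $q=1$, these suffice for a test at the 5% level whose power tends to one as the treatment changes become diffuse.

## 2. Related Works

One family of falsification tests assumes transportability across environments (Dahabreh et al., 2020; Hussain et al., 2023). Another assumes independent mechanism changes (Karlsson & Krijthe, 2023; 2025; Mameche et al., 2024; Nanavati et al., 2026). An invariant outcome mechanism and an independent one are both covered by the case $r=0$, $\Lambda=1$ of our model. Other work identifies effects by restricting which mechanisms change, or how they change (Kivva et al., 2025; Schur et al., 2026). We know of no earlier result on the number of environments needed when the mechanisms are dependent.

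That confounding aligns high-dimensional coefficient vectors has been exploited within a single dataset (Kolesár et al., 2015; Janzing & Schölkopf, 2018). The distinction between a few common factors and diffuse residual variation comes from factor models (Chamberlain & Rothschild, 1983; Bai, 2009). We use diffuseness only for power, never for validity.

Three earlier ideas enter our proofs. Yuan & Shou (2025) showed that, under exact independence, $k$ replicates all match their own partners with probability at most $k^{-k}$. McAllester & Stratos (2020) used the birthday problem to limit how much mutual information a sample can certify, and one of our lower bounds adapts their argument. Moon & Moser (1962) proved an inequality between the numbers of cliques of consecutive sizes in a graph. Our new steps are to extend the matching bound to dependence in unknown directions, and to transfer it from more than $r$ environments down to order $\sqrt r$. This shows that the birthday limit is attained.

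## 3. Setup

### 3.1 Notation & data structure

In each environment $s=1,\dots,K$, we observe i.i.d. copies of covariates $X$, a real-valued treatment $A$ and an outcome $Y$. We write $Y^a$ for the potential outcomes. The environments are themselves drawn independently from a common distribution, which we call the *model*.

Fix a treatment level $a_0$. Fix also a probability measure $\nu$ on the covariate space that is absolutely continuous with respect to every environment's covariate distribution. The covariate distributions are otherwise unrestricted and may depend on the mechanisms. We define

$$
\begin{aligned}
\omega_s(x)&=\mathbb E[A\mid X=x,S=s],\\
\beta_s(x)&=\mathbb E[Y^{a_0}\mid X=x,S=s],\\
\gamma_s(x)&=\mathbb E[Y\mid X=x,A=a_0,S=s].
\end{aligned}
$$

These are the treatment mechanism, the true outcome mechanism and the observed outcome mechanism. For continuous treatments, we use versions that are continuous in the treatment level. We regard the mechanisms as random elements of $\mathcal H=L^2(\nu)$, with inner product $\langle\cdot,\cdot\rangle$, and drop the subscript for a generic environment.

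### 3.2 Assumptions for identification of causal effects

**Assumption 3.1.** In every environment, *consistency* ($Y=Y^A$), *positivity* and *unconfoundedness* ($Y^a\perp\!\!\!\perp A\mid X,S=s$ for all $a$) hold.

We use only the consequence $\gamma_s=\beta_s$. In general, $\gamma_s-\beta_s$ is the confounding bias.

## 4. A falsification strategy for dependent mechanisms

### 4.1 Assumptions on environment changes

Let $r\ge0$ be an integer and let $\Lambda\ge1$.

**Assumption 4.1** (Limited dependence). There are a subspace $V\subset\mathcal H$ of dimension at most $r$, a probability measure $\mu$ on $\mathcal H$, and random elements $(\sigma,\zeta,v)\in\mathbb R\times\mathcal H\times V$ such that

$$
\beta=\sigma\zeta+v,\qquad \Pr(\zeta\in B\mid\omega)\le\Lambda\,\mu(B)\quad\text{for all Borel sets }B. \tag{1}
$$

The analyst knows neither $V$ nor $\mu$. The shift $v$ and the scale $\sigma$ may depend on $\omega$ and $\zeta$ in any way. The assumption covers the following cases and their combinations.

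- *Independent mechanisms.* Take $r=0$, $\Lambda=1$ and $\zeta=\beta$.
- *Common causes.* Hidden characteristics $Z\in\mathbb R^r$ of the environment affect $\omega$ arbitrarily and add $\sum_jZ_jh_j$ to $\beta$, for unknown functions $h_j$.
- *Adaptive policies.* Each environment chooses $\omega$ after seeing its own $v$ and $\sigma$.
- *Hidden types.* There are $m$ types of environment, and $\omega$ and $\zeta$ are independent within each type. Take $\Lambda=m$, and let $\mu$ be the unweighted average of the $m$ laws of $\zeta$.

The smallest possible $\log\Lambda$ is known as the maximal leakage from $\omega$ to $\zeta$ (Issa et al., 2020).

### 4.2 A testable implication under limited dependence

We ask whether each observed outcome mechanism singles out the treatment mechanism of its own environment. For a measurable map $f:\mathcal H\to\mathcal H$, a margin $\rho\ge1$ and $k\ge2$ environments, define

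$$
M_{st}=\langle f(\omega_s),\gamma_t\rangle,\qquad
E_k(\rho)=\big\{\,|M_{tt}|>\rho\,|M_{st}|\ \text{ for all distinct }s,t\le k\,\big\}. \tag{2}
$$

Let $b_N(k)$ be the probability that $k$ independent uniform draws from $N$ objects are distinct. For $k\le N$,

$$
b_N(k)=\prod_{j=1}^{k-1}\Big(1-\frac jN\Big)\le\exp\Big(-\frac{k(k-1)}{2N}\Big).
$$

The following result bounds the probability of a false alarm (see Appendix A.1 for the proof).

**Theorem 4.2.** *Under Assumptions 3.1 and 4.1, the following hold for every $f$.*

*(a) If $k>r$, then $\Pr\big(E_k(2r+1)\big)\le\big(\Lambda/(k-r)\big)^{k-r}$.*

*(b) Let $N>r$ be an integer such that*

$$
(N-r)\log\frac{N-r}{\Lambda}\ge N. \tag{3}
$$

*Then $\Pr\big(E_k(2r+1)\big)\le b_N(k)$ for all $2\le k\le N$.*

*(c) Let $N\ge64r+16\Lambda$ be even. Then $\Pr\big(E_k(8\sqrt{r+1})\big)\le b_N(k)$ for all $2\le k\le N$.*

Condition (3) holds for every $N\ge2r+8\Lambda$. If $r\to\infty$ and $\Lambda=o(r)$, then for each fixed $\epsilon>0$ it eventually holds with $N=r+\lceil\epsilon r\rceil$. By conditioning, the theorem also applies when $f$ is learned from separate *pilot* environments.

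Parts (b) and (c) are informative even when $k$ is much smaller than $r$. Dependence in $r$ directions can produce the pattern $E_k$, but it cannot do so reliably. Once $k$ is large compared with $\sqrt r$, some pair of environments will be confused, as if there were only $N$ distinct environments to draw from.

### 4.3 Unmeasured confounding leads to matching mechanisms

Confounding transmits each change in the treatment mechanism to the observed outcome mechanism. To tell it apart from (1), the treatment mechanism must therefore change in many directions. We express this through a sequence of models indexed by an effective dimension $D\to\infty$, with $r$, $\Lambda$ and $q\ge1$ fixed.

**Assumption 4.3** (Diffuse treatment changes). We have $\omega=Lz+\xi$, where:

- $L:\mathbb R^q\to\mathcal H$ is a nonrandom linear map with $L^*L\to I_q$;
- the law of $z$ does not depend on $D$, and $q$ independent copies of $z$ are almost surely linearly independent;
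- $\mathbb E[\langle\xi,h\rangle^2\mid z]\le\|h\|^2/D$ for all $h\in\mathcal H$, and both $\|\xi\|$ and $1/\|\xi\|$ are $O_p(1)$.

This is a condition on the observable treatment mechanism alone. The case $q=1$ with constant $z$ describes a common baseline policy, from which environments deviate in about $D$ uncorrelated ways. Larger $q$ allows pervasive changes, such as a varying overall treatment rate.

**Assumption 4.4** (Monotone confounding). The bias has the form

$$
\gamma(x)-\beta(x)=\kappa\,\lambda\big(x,\omega(x)\big).
$$

Here $\lambda$ is nonrandom, its difference quotients in the second argument lie in $[c,C]$, and $\|\lambda(\cdot,0)\|\le C$, for fixed $0<c\le C$. The scalar $\kappa$ may depend arbitrarily on the environment. The quantities $\kappa$, $1/\kappa$, $\|\sigma\zeta\|$ and $\|v\|$ are $O_p(1)$.

Two standard models have a bias of this form.

*Linear confounding.* Let $A=\omega(X)+c_AU+\varepsilon_A$ and $Y^{a_0}=\beta(X)+c_YU+\varepsilon_Y$. The variables $U,\varepsilon_A,\varepsilon_Y$ are centered Gaussians, independent of each other and of $X$. Gaussian conditioning gives

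$$
\lambda(x,w)=w-a_0,\qquad \kappa=-\frac{c_Ac_Y\operatorname{Var}(U)}{c_A^2\operatorname{Var}(U)+\operatorname{Var}(\varepsilon_A)}.
$$

All coefficients and variances may change across environments. This includes the confounded model of Karlsson & Krijthe (2025), with arbitrary unknown features.

*Nonparametric selection* (in the tradition of Heckman, 1979). Let $a_0=1$ and $A=\mathbf 1\{U\le\omega(X)\}$, with $U$ uniform on $[0,1]$ and independent of $X$. Suppose that $\mathbb E[Y^1\mid X,U]=\beta(X)+\kappa h(X,U)$, where $\int_0^1h(x,u)\,du=0$ and the slope of $h$ in $u$ lies in $[2c,2C]$. Then $\lambda(x,w)=\int_0^1h(x,wu)\,du$ has slope in $[c,C]$, and we extend it linearly outside $[0,1]$.

To remove the factors $Lz$, we use two disjoint groups $I$ and $I'$ of $q$ pilot environments each. The second group serves as instruments, as in Madansky (1964). With $G=(\langle\omega_j,\omega_i\rangle)_{j\in I',\,i\in I}$, set

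$$
f(\omega)=\omega-\sum_{i\in I}\theta_i(\omega)\,\omega_i,\qquad
\theta(\omega)=G^{-1}\big(\langle\omega_j,\omega\rangle\big)_{j\in I'}. \tag{4}
$$

We put $f=0$ if $G$ is singular. With this choice, confounding is detected (see Appendix A.2 for the proof).

**Theorem 4.5.** *Under Assumptions 4.1, 4.3 and 4.4, with $f$ as in (4), we have $\Pr(E_k(\rho))\to1$ for every fixed $k$ and $\rho$.*

The true mechanisms may be dependent here, exactly as under the null. The strength and sign of the confounding may also differ between environments.

We complement this limit with two non-asymptotic statements, proved in Appendix A.3. The first shows that, for confounding of fixed strength, our test needs only a logarithmic factor more directions of treatment variation than any test does.

**Proposition 4.6.** *Let $\omega=\bar\omega+\xi$, where $\xi\sim N(0,I_d/d)$ on a $d$-dimensional subspace of $\mathcal H$. Let $\gamma=\beta+\kappa(\omega-a_0)$ and let Assumption 4.1 hold. Suppose that $|\kappa|\ge\kappa_0>0$, and that $|\kappa|$, $\|\sigma\zeta\|$, $\|v\|$ and $\|\bar\omega-a_0\|$ are at most $R$. Use one pilot environment and $f(\omega)=\omega-\omega_0$. Then $\Pr\big(E_k(8\sqrt{r+1})\big)\ge1-\eta$ whenever*

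$$
d\ge C_R\,\kappa_0^{-2}\,(r+1)\log(k\Lambda/\eta),
$$

*where $\eta\in(0,1)$ and $C_R$ depends only on $R$. If $d\le r$, some model of this form is observationally identical to one that satisfies Assumptions 3.1 and 4.1.*

The second drops Assumption 4.4. Let $\Phi$ be the feature map of the kernel $e^{-(w-w')^2}$ and, in the spirit of Gretton et al. (2005), define

$$
\Delta=\int\big\|\operatorname{Cov}\big(\Phi(\omega(x)),\gamma(x)\big)\big\|^2\,d\nu(x).
$$

The Gaussian kernel separates finite signed measures. Hence $\Delta>0$ unless $\mathbb E[\gamma(x)\mid\omega(x)]=\mathbb E[\gamma(x)]$ for almost every $x$.

**Proposition 4.7.** *Let $\omega$ and $\gamma$ take values in $[0,1]$. Suppose that the covariate space splits into $D$ cells of $\nu$-mass $1/D$, and that the restrictions of $(\omega,\gamma)$ to different cells are independent. There is a map $f$, computed from three pilot environments without knowledge of the model, such that*

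$$
\Pr(E_k(\rho))\ge1-2k^2\exp\Big(-\frac{D\Delta^2}{2(\rho+1)^2}\Big).
$$

### 4.4 The number of environments needed

Fix $\alpha\in(0,1)$ and a nonatomic $\nu$. Call a test *valid* if it rejects with probability at most $\alpha$ under every model satisfying Assumptions 3.1 and 4.1. Tests may be randomized and may use the exact distribution of $(X,A,Y)$ in each environment. Our lower bounds thus hold for every sample size.

Let $K^*$ be the smallest total number of environments for which some sequence of valid tests has power tending to one along every sequence of models satisfying Assumptions 4.1, 4.3 and 4.4. We can now state our main result (see Appendix A.4 for the proof).

**Theorem 4.8.**

*(a) If $K\le r+\lfloor\Lambda\rfloor$, then every valid test based on $K$ environments has power at most $\alpha/b_{r+\lfloor\Lambda\rfloor}(K)$ against every model.*

*(b) There are positive constants $c_\alpha$ and $C_\alpha$, depending only on $\alpha$, such that*

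$$
c_\alpha\big(q+\sqrt{r+\Lambda}\big)\le K^*\le C_\alpha\big(q+\sqrt{r+\Lambda}\big).
$$

*(c) If $r\to\infty$ with $\Lambda=o(r)$ and $q=o(\sqrt r)$, then*

$$
K^*=(1+o(1))\sqrt{2r\log(1/\alpha)}.
$$

*The upper bounds are attained by rejecting on $E_k(2r+1)$, with $f$ as in (4).*

The two terms in (b) have different origins. Factors that dominate the treatment mechanism must be removed, at a linear cost. Dependence that must only be ruled out as an explanation costs a square root. Part (a) concerns every alternative, so no assumption on the confounding can improve the constant in (c).

Take $\alpha=0.05$ and $q=\Lambda=1$. For $r=100$, condition (3) holds with $N=138$, and $b_{138}(30)<0.05<b_{101}(24)$. Counting two pilots gives $25\le K^*\le32$, as in Example 1. For $r=0$, Theorem 4.2(a) gives level $1/27$ with $k=3$, as in Example 2.

## 5. Algorithm

With $f$ as in (4), the event $E_k(\rho)$ depends only on the inner products $\langle\omega_s,\omega_t\rangle$ for $s\ne t$ and $\langle\omega_s,\gamma_t\rangle$ for all $s,t$. We therefore need not estimate the mechanisms themselves accurately.

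In the first stage, we estimate this array of inner products with a simultaneous error radius $\eta$. In the second stage, we reject if $E_k(2r+1)$ holds for every array within entrywise distance $\eta$ of the estimate. Any conservative check of this condition, such as interval arithmetic, preserves validity.

We give a first stage for binary $A$, $a_0=1$ and $Y\in[0,1]$. Take $J$ cells of $\nu$-mass $1/J$, on each of which every $\omega_s$ and $\gamma_s$ oscillates by at most $\epsilon$. For discrete covariates we may take $\epsilon=0$. For continuous covariates, any known modulus of continuity supplies $\epsilon$.

Split each environment's sample in half. On each cell, let $\widehat\omega_s$ be the mean treatment in the first half, and let $\widehat\gamma_s$ be the mean outcome of the treated in the second half. If any of these means is undefined, we do not reject. Otherwise, we use the inner products of these step functions, with

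$$
\eta=2\epsilon+\sqrt{\frac{\log(4K^2/\alpha')}{2J}},\qquad K=k+2q,\quad \alpha'\in(0,1).
$$

**Proposition 5.1.** *Let $N\ge k$ satisfy (3). Under Assumptions 3.1 and 4.1, the algorithm rejects with probability at most $b_N(k)+\alpha'$, for all sample sizes. Under the conditions of Theorem 4.5, its power tends to one if $J\to\infty$, $\epsilon\to0$, and all cell means are defined with probability tending to one.*

The proof is in Appendix A.5. If each cell contains treated individuals with probability at least of order $1/J$, then order $J\log J$ individuals per environment suffice.

## 6. Discussion

Our test is still a joint test, but what it tests alongside unconfoundedness is much weaker than independence. Some restriction is unavoidable: letting $r\to\infty$ in Theorem 4.8(a) bounds the power of every test by $\alpha$. The main case outside our model is strong dependence in very many directions, as when clinicians tailor treatment to local outcomes subgroup by subgroup.

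A failure to reject is not evidence of unconfoundedness. Our power guarantees require rich treatment variation and confounding in all $k$ tested environments. Theorem 4.5 also requires the correct $q$, although a wrong choice cannot affect validity. With continuous covariates, the algorithm needs a regularity bound, as one should expect from the hardness of conditional independence testing (Shah & Peters, 2020). We have optimized the number of environments but not the number of individuals, and we have not evaluated the test empirically.

## 7. Conclusion

Falsification of unconfoundedness does not require independent causal mechanisms. When treatment changes are diffuse, $K$ environments can distinguish confounding from arbitrary dependence in about $K^2/(2\log(1/\alpha))$ unknown directions, and no test can tolerate more.

## A. Proofs

### A.1 Proof of Theorem 4.2

We first bound the matching probability in a hypothetical sample of $n>r$ environments. We then transfer the bound to the smaller sample that is observed.

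Say that $x\in\mathbb R^n$ *peaks at $t$* if $|x_t|>\rho\max_{s\ne t}|x_s|$. The first lemma shows that many peaks remain recognizable after any $r$ directions are discarded.

**Lemma A.1.** *Let $n\ge2$, and let $W\subset\mathbb R^n$ be a subspace of dimension at most $r$. Suppose that either*

*(i) $n>r$, $\rho=2r+1$ and $m=n-r$; or*

*(ii) $n\ge64r$ is even, $\rho=8\sqrt{r+1}$ and $m=n/2$.*

*Then there are a set $T$ of $m$ indices and a linear map $Q:\mathbb R^n\to\mathbb R^T$ vanishing on $W$ such that, whenever $x$ peaks at some $t\in T$,*

$$
(Qx)_t\ne0\quad\text{and}\quad|(Qx)_t|>|(Qx)_u|\ \text{ for all }u\in T\setminus\{t\}. \tag{5}
$$

*Proof.* (i) We use the classical maximal-volume choice of a basis. Take an $m\times n$ matrix $Q_0$ of rank $m$ that vanishes on $W$. Choose $m$ columns, indexed by $T$, whose determinant is largest in absolute value. Let $Q$ be $Q_0$ multiplied on the left by the inverse of this submatrix. The columns of $Q$ in $T$ form the identity. By Cramer's rule and maximality, all entries of $Q$ have absolute value at most one.

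Let $x$ peak at $t\in T$, and put $y=\max_{s\ne t}|x_s|$. There are $r$ indices outside $T$, so for $u\in T\setminus\{t\}$,

$$
|(Qx)_t|\ge|x_t|-ry>(r+1)y\ge|(Qx)_u|.
$$

(ii) Let $P$ be the orthogonal projection onto $W$. Its trace is at most $r$, so there is a set $T$ of $n/2$ indices with $P_{uu}\le2r/n$. Put $(Qx)_u=x_u-(Px)_u$ for $u\in T$. If $x$ peaks at $t$, then $\|x\|^2\le x_t^2(1+n/\rho^2)$. Hence, for $u\in T$,

$$
(Px)_u^2\le P_{uu}\|x\|^2\le x_t^2\Big(\frac{2r}n+\frac{2r}{\rho^2}\Big)\le\frac{x_t^2}{16}.
$$

For $t\in T$, this gives $|(Qx)_t|\ge\frac34|x_t|$, while $|(Qx)_u|\le\frac38|x_t|$ for $u\ne t$. ∎

**Lemma A.2.** *Under Assumptions 3.1 and 4.1, in either case of Lemma A.1, we have $\Pr(E_n(\rho))\le(\Lambda/m)^m$.*

*Proof.* Condition on $\omega_1,\dots,\omega_n$, and define the linear map $\Psi h=(\langle f(\omega_s),h\rangle)_{s\le n}$. Apply Lemma A.1 with $W=\Psi V$. For $t\in T$, let $B_t$ be the set of $h\in\mathcal H$ for which $x=\Psi h$ satisfies (5). These sets are disjoint, and they are fixed under our conditioning.

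On $E_n(\rho)$, the vector $\Psi\gamma_t$ peaks at $t$, so $\gamma_t\in B_t$ for every $t\in T$. Since $\gamma_t=\beta_t=\sigma_t\zeta_t+v_t$, we have $Q\Psi\gamma_t=\sigma_tQ\Psi\zeta_t$. It follows that $\sigma_t\ne0$ and $\zeta_t\in B_t$.

The $\zeta_t$ are conditionally independent, each with law at most $\Lambda\mu$. The conditional probability of $E_n(\rho)$ is therefore at most

$$
\prod_{t\in T}\Lambda\mu(B_t)\le\Big(\frac\Lambda m\sum_{t\in T}\mu(B_t)\Big)^m\le\Big(\frac\Lambda m\Big)^m,
$$

by the inequality of arithmetic and geometric means. ∎

**Lemma A.3.** *Let $Z_1,Z_2,\dots$ be i.i.d., and fix a symmetric measurable relation. Let $p_k$ be the probability that $Z_1,\dots,Z_k$ are pairwise related, with $p_1=1$. If $p_N\le b_N(N)$, then $p_k\le b_N(k)$ for every $k\le N$.*

*Proof.* We first recall the proof of the Moon–Moser inequality. Let $J_k$ indicate that $Z_1,\dots,Z_k$ are pairwise related. For $k\ge2$ and $i\le k$, let $I_i$ indicate that $Z_{k+1}$ is related to every $Z_j$ with $j\le k$ and $j\ne i$. If two of the $I_i$ equal one, then $Z_{k+1}$ is related to all of $Z_1,\dots,Z_k$. Thus

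$$
J_k\sum_{i\le k}I_i\le J_k+(k-1)J_{k+1}.
$$

Let $g$ be the conditional probability, given $Z_1,\dots,Z_{k-1}$, that a new draw is related to all of them. Then $\mathbb E[J_{k-1}g]=p_k$. By symmetry, $\mathbb E[J_kI_i]=\mathbb E[J_{k-1}g^2]$ for each $i$. If $p_k>0$, the Cauchy–Schwarz inequality gives

$$
k\,p_k^2/p_{k-1}\le p_k+(k-1)p_{k+1}.
$$

Define $\tau_j$ by $p_{j+1}/p_j=1-j\tau_j$ whenever $p_j>0$. After division by $p_k$, the last display says exactly that $\tau_k\le\tau_{k-1}$.

Now suppose that $p_k>b_N(k)$ for some $k\le N$. Since $p_k=\prod_{j<k}(1-j\tau_j)$, some $j<k$ has $\tau_j<1/N$. Hence $\tau_{k-1}<1/N$. Inductively, for $j=k,\dots,N-1$, we obtain $\tau_j<1/N$ and $p_{j+1}>p_j(1-j/N)>0$. This yields $p_N>b_N(N)$, a contradiction. ∎

*Proof of the theorem.* Part (a) is Lemma A.2 in case (i), with $n=k$.

For (b) and (c), let $Z_s=(\omega_s,\gamma_s)$. Call $Z_s$ and $Z_t$ related if $|M_{tt}|>\rho|M_{st}|$ and $|M_{ss}|>\rho|M_{ts}|$. This relation involves only $Z_s$ and $Z_t$, and $p_k=\Pr(E_k(\rho))$.

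In (b), Lemma A.2 and (3) give $p_N\le e^{-N}$. In (c), Lemma A.2 gives $p_N\le(2\Lambda/N)^{N/2}\le8^{-N/2}\le e^{-N}$. Since $e^{-N}\le N!/N^N=b_N(N)$, Lemma A.3 applies in both cases. ∎

### A.2 Proof of Theorem 4.5

For $h\in\mathcal H$, write $\lambda(h)$ for the function $x\mapsto\lambda(x,h(x))$. Then $\|\lambda(h)\|\le C+C\|h\|$. Consequently, $\|\omega_s\|$, $\|\gamma_s\|$ and $\|\lambda(Lz_s)\|$ are $O_p(1)$.

Suppose that $h$ is conditionally independent of $\xi_s$ given $z_s$, and that $\|h\|=O_p(1)$. Applying Assumption 4.3 to $h/\|h\|$, with the convention $0/0=0$, gives

$$
\langle\xi_s,h\rangle=o_p(1). \tag{6}
$$

This applies to $h=\lambda(Lz_s)$, and to $h=\omega_t$, $Lz_t$ and $\gamma_t$ for $t\ne s$.

**The true outcome mechanism does not align with $\xi$.** Let $P_V$ be the orthogonal projection onto $V$. Summing over an orthonormal basis of $V$ gives $\mathbb E\|P_V\xi\|^2\le r/D$. Thus $|\langle\xi,v\rangle|\le\|P_V\xi\|\,\|v\|=o_p(1)$.

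Next, let $P_L$ be the orthogonal projection onto the range of $L$, and put $u=\zeta/\|\zeta\|$. Since $(I-P_L)\xi=(I-P_L)\omega$,

$$
\langle\xi,u\rangle=\langle P_L\xi,u\rangle+\langle(I-P_L)\omega,u\rangle.
$$

The first term has second moment at most $q/D$. The second is a function of $(\omega,\zeta)$, so by (1) its second moment is at most

$$
\Lambda\int\mathbb E\big\langle\xi,(I-P_L)h/\|h\|\big\rangle^2\,d\mu(h)\le\Lambda/D.
$$

Therefore $|\langle\xi,\sigma\zeta\rangle|=\|\sigma\zeta\|\,|\langle\xi,u\rangle|=o_p(1)$, and so $\langle\xi,\beta\rangle=o_p(1)$.

**The bias does align with $\xi$.** Put

$$
\delta_t=\kappa_t\big\langle\xi_t,\ \lambda(Lz_t+\xi_t)-\lambda(Lz_t)\big\rangle.
$$

The lower bound on the difference quotients gives $|\delta_t|\ge c|\kappa_t|\,\|\xi_t\|^2$, so $1/\delta_t=O_p(1)$. By (6) and the previous step, $\langle\xi_t,\gamma_t\rangle=\delta_t+o_p(1)$.

Writing $g_t=L^*\gamma_t=O_p(1)$, we have shown that

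$$
\begin{aligned}
\langle\omega_s,\omega_t\rangle&=z_s^\top z_t+o_p(1)\qquad(s\ne t),\\
\langle\omega_s,\gamma_t\rangle&=z_s^\top g_t+\delta_t\mathbf 1\{s=t\}+o_p(1).
\end{aligned} \tag{7}
$$

**The pilots remove the factors.** Let $Z$ and $Z'$ be the matrices with columns $(z_i)_{i\in I}$ and $(z_j)_{j\in I'}$. They are almost surely invertible, and their laws do not depend on $D$. By (7), $G=Z'^\top Z+o_p(1)$. Hence $\theta(\omega_s)=Z^{-1}z_s+o_p(1)$ for each tested environment $s$. Using (7) again,

$$
M_{st}=\big(z_s-Z\theta(\omega_s)\big)^\top g_t+\delta_t\mathbf 1\{s=t\}+o_p(1)=\delta_t\mathbf 1\{s=t\}+o_p(1).
$$

Since $1/\delta_t=O_p(1)$ and $k$ and $\rho$ are fixed, $\Pr(E_k(\rho))\to1$. ∎

### A.3 Proofs of Propositions 4.6 and 4.7

*Proof of Proposition 4.6.* Put $\ell=\log(k\Lambda/\eta)\ge\log2$. Let $C$ denote constants that depend only on $R$. Since $\kappa_0\le R$, we may assume that $d/\ell$ exceeds any such constant.

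We apply Gaussian and chi-squared tail bounds and a union bound. With probability at least $1-\eta$, for all $1\le t\le k$ and $0\le s\le k$ with $s\ne t$,

$$
\tfrac12\le\|\xi_t\|^2\le2,\qquad
\|P_V\xi_t\|\le C\sqrt{\frac{r+\ell}d},\qquad
|\langle\xi_s,\gamma_t\rangle|\le C\|\gamma_t\|\sqrt{\frac\ell d},
$$

$$
|\langle\xi_t,\bar\omega-a_0\rangle|+\big|\langle\xi_t,\zeta_t/\|\zeta_t\|\rangle\big|\le C\sqrt{\frac\ell d}.
$$

For the last term we used (1): its tail probability is at most $\Lambda$ times the one for an independent $\zeta_t\sim\mu$.

On this event, $\|\gamma_t\|\le C$. Since $M_{st}=\langle\xi_s-\xi_0,\gamma_t\rangle$, we obtain

$$
|M_{st}|\le C\sqrt{\ell/d}\quad(s\ne t),\qquad |M_{tt}|\ge\kappa_0/2-C\sqrt{(r+\ell)/d}.
$$

These bounds imply $E_k(8\sqrt{r+1})$ when $C_R$ is large enough.

For $d\le r$, take $\beta=0$ and $\bar\omega=a_0$. Then $\gamma=\kappa\xi$ lies in a fixed subspace of dimension at most $r$. The same observed distributions arise without confounding if we draw each $Y^a$ from the observed law of $Y$ given $X$ and $A=a$, independently of $A$ given $X$. In that model the true outcome mechanism is $\gamma$, which satisfies (1) with $\sigma=0$. ∎

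*Proof of Proposition 4.7.* Label the pilots $0$, $i$ and $j$, and define

$$
f(\omega)(x)=\big\langle\Phi(\omega(x))-\Phi(\omega_0(x)),\ \Phi(\omega_i(x))-\Phi(\omega_j(x))\big\rangle\,\big(\gamma_i(x)-\gamma_j(x)\big),
$$

where the inner product is that of the feature space. Let $\Gamma(x)=\operatorname{Cov}(\Phi(\omega(x)),\gamma(x))$. At each $x$,

$$
\mathbb E\big[(\Phi(\omega_i)-\Phi(\omega_j))(\gamma_i-\gamma_j)\big]=2\Gamma,\qquad
\mathbb E\big[(\Phi(\omega_s)-\Phi(\omega_0))\gamma_t\big]=\Gamma\,\mathbf 1\{s=t\}.
$$

These two factors involve disjoint environments, so $\mathbb EM_{st}=2\Delta\,\mathbf 1\{s=t\}$.

The kernel takes values in $[0,1]$, so $|f|\le2$. Thus $M_{st}$ is a sum of $D$ independent terms in $[-2/D,2/D]$. By Hoeffding's inequality, it deviates from its mean by at least $y$ with probability at most $2e^{-Dy^2/8}$. Take $y=2\Delta/(\rho+1)$. If all $k^2$ deviations are smaller than $y$, then $|M_{tt}|>\rho y>\rho|M_{st}|$ for all $s\ne t$. ∎

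### A.4 Proof of Theorem 4.8

**Proof of (a).** Fix any model and put $N=r+\lfloor\Lambda\rfloor$. Draw $N$ environments from it, with observed distributions $P_1,\dots,P_N$ and observed outcome mechanisms $\gamma^{(1)},\dots,\gamma^{(N)}$. Given these, define a new model. It picks $i$ uniformly from $\{1,\dots,N\}$ and realizes $P_i$ without confounding, as in the proof of Proposition 4.6, so that $\beta=\gamma^{(i)}$.

We check that the new model satisfies Assumption 4.1. Let $V$ be the span of $\gamma^{(1)},\dots,\gamma^{(r)}$, and let $\mu$ be the empirical measure of the remaining $\lfloor\Lambda\rfloor$ mechanisms.

- If $i\le r$, set $\sigma=0$ and $v=\gamma^{(i)}$, and draw $\zeta\sim\mu$.
- If $i>r$, set $\sigma=1$, $v=0$ and $\zeta=\gamma^{(i)}$.

The law of $\zeta$ given $i$ is at most $\Lambda\mu$. The same then holds given $\omega$, which is a function of $i$.

A valid test therefore rejects with probability at most $\alpha$ under the new model. Now average over $P_1,\dots,P_N$. The $K$ sampled indices are distinct with probability $b_N(K)$. On that event, the test sees $K$ independent environments from the original model. Hence $b_N(K)$ times its power is at most $\alpha$.

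**Proof that $K^*>q/2$.** Suppose that $2K\le q$, and fix any sequence of valid tests. By translating the treatment, we may take $a_0=0$. Identify $\mathbb R^D$ with a subspace of $\mathcal H$. For a $D\times q$ matrix $L$ and a constant $\kappa$, consider the model

$$
\omega=Lz+\xi,\qquad\beta=Lz',\qquad A=\omega(X)+U,\qquad Y^a=\beta(X)+\kappa(a-U)+\varepsilon.
$$

Here $z,z'\sim N(0,I_q)$ and $\xi\sim N(0,I_D/D)$ are independent. Within each environment, $X\sim\nu$ and $U,\varepsilon\sim N(0,1)$ are independent. We have $\gamma=\beta+\kappa\omega$ and $Y=\gamma(X)+\varepsilon$, so $(\omega,\gamma)$ determines the observed distribution.

For each fixed $L$, the true mechanisms are independent, and Assumption 4.1 holds. If $\kappa=0$, Assumption 3.1 holds. If $\kappa\ne0$ and $L^\top L\to I_q$, Assumptions 4.3 and 4.4 hold.

Now give $L$ independent $N(0,1/D)$ entries. Let $\Sigma$ be the Gram matrix of $(z_1,\dots,z_K,z'_1,\dots,z'_K)$ plus $\operatorname{diag}(I_K,0)$. Conditionally on these vectors, the $D$ rows of the matrix $(\omega_1,\dots,\omega_K,\gamma_1,\dots,\gamma_K)$ are independent with law

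$$
N\big(0,\ T_\kappa\Sigma T_\kappa^\top/D\big),\qquad T_\kappa=\begin{pmatrix}I_K&0\\ \kappa I_K&I_K\end{pmatrix}.
$$

Since $q\ge2K$, the Gram matrix has a nonsingular Wishart distribution. Thus $\Sigma$ has a Lebesgue density on the symmetric matrices. The linear map $\Sigma\mapsto T_\kappa\Sigma T_\kappa^\top$ tends to the identity as $\kappa\to0$, so the law of its image converges to that of $\Sigma$ in total variation. Fix $\kappa\ne0$ for which this distance is at most $(1-\alpha)/2$. This choice does not depend on $D$.

By data processing, each test has power at most $(1+\alpha)/2$ on average over $L$. Moreover, $L^\top L\to I_q$ in probability. We can therefore choose deterministic matrices $L_D$ with $L_D^\top L_D\to I_q$ along which the power is at most $(1+\alpha)/2+o(1)$. Hence $K^*>q/2$.

**Lower bounds in (b) and (c).** The construction above shows that the class of alternatives is nonempty. Part (a) then gives $b_N(K^*)\le\alpha$ for $N=r+\lfloor\Lambda\rfloor$. By a union bound, $b_N(K)\ge1-K^2/(2N)$, so $K^*\ge\sqrt{2(1-\alpha)N}$. Together with $N\ge(r+\Lambda)/2$ and $K^*>q/2$, this proves the lower bound in (b).

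For $K=O(\sqrt N)$, we have $\log b_N(K)=-K^2/(2N)+o(1)$ as $N\to\infty$. Hence $K^*\ge(1-o(1))\sqrt{2N\log(1/\alpha)}$, which is the lower bound in (c).

**Upper bounds in (b) and (c).** Let $N$ satisfy (3), and put

$$
k=\Big\lceil\sqrt{2N\log(1/\alpha)}\Big\rceil+1.
$$

There is a constant $N_\alpha$ such that $k\le N$ whenever $N\ge N_\alpha$, and then $b_N(k)\le\alpha$. Rejecting on $E_k(2r+1)$ is valid by Theorem 4.2(b), applied conditionally on the pilots. Its power tends to one by Theorem 4.5. Hence $K^*\le2q+k$.

For (b), take $N=\lceil\max(2r+8\Lambda,N_\alpha)\rceil$. For (c), fix $\epsilon>0$ and take $N=r+\lceil\epsilon r\rceil$. Since $\log(\epsilon r/\Lambda)\to\infty$, condition (3) eventually holds. Letting $\epsilon\downarrow0$ completes the proof. ∎

### A.5 Proof of Proposition 5.1

Condition on the environments, on the covariates in the first halves, and on the covariates and treatments in the second halves. This determines whether all cell means are defined. If they are, they are conditionally independent and lie in $[0,1]$. Each has conditional expectation within $\epsilon$ of the corresponding mechanism at every point of its cell.

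Each estimated inner product is thus an average of $J$ independent variables in $[0,1]$. Every such variable is a product of two independent cell means, so the expectation of the average is within $2\epsilon$ of the true inner product. There are at most $2K^2$ inner products. By Hoeffding's inequality, some error exceeds $2\epsilon+y$ with probability at most $4K^2e^{-2Jy^2}$. This bound equals $\alpha'$ when $2\epsilon+y=\eta$.

If no error exceeds $\eta$ and the algorithm rejects, then the true array satisfies $E_k(2r+1)$. Theorem 4.2(b) now gives the stated level.

For the power, the same inequality shows that the estimation errors are $o_p(1)$, and also $\eta\to0$. The expansions (7) therefore hold uniformly over all arrays within distance $\eta$ of the estimate. The last step of Appendix A.2 uses only (7). Hence all these arrays satisfy $E_k(2r+1)$ with probability tending to one. ∎
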